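# CHANGEOVERS BETWEEN STATIONARY DYNAMIC NETWORK FLOWS

Claude

*Autonomous unpublished manuscript*

In a network with transit times, conservation of flow keeps the throughput constant. This paper studies the converse. Given two stationary flows with equal throughput that obey the same bounds, can the first be turned into the second with flow conserved in every period, and how long must this take? Let $\rho$ be the largest ratio, over all node sets, of the circulating flow that the set must shed to the capacity with which it can shed it. We prove that a changeover exists exactly when $\rho$ is finite. The shortest one then takes between $\rho$ and $\rho+10nt_{\max}$ periods, where $n$ is the number of nodes and $t_{\max}$ is the largest absolute transit time. No waiting at nodes is needed, and the changeover may be taken integral when the data are integral.

Existence can be decided, and a fractional changeover within this bound constructed, in polynomial time. In contrast, estimating the shortest time within an additive error $n^{1-\varepsilon}$ is NP-hard even if all transit times are 0 or 1. As an application, any stationary minimum-fleet vehicle schedule can be converted into any other for the same requirements within $nt_{\max}$ periods.

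*Key words:* Dynamic Network Flows, Flows over Time, Stationary Flows, Ratio Cuts, Vehicle Scheduling.

## 1. Introduction

### The model and the question

Orlin [11] studied networks in which each arc has a transit time and bounds on the flow entering it in each period. He showed that the *throughput*, the total flow in transit, does not change with time. He also showed that stationary flows suffice for maximizing or minimizing it, provided that a bounded feasible flow exists.

Suppose that the network has been running one stationary flow and is now to run another. We call a dynamic flow that accomplishes this, obeying the bounds and conserving flow throughout, a *changeover*. The two throughputs must agree. We ask what else can prevent a changeover, and how many periods one requires.

This question seems not to have been considered, but it has several relatives. Orlin asked how to phase into a stationary flow. He proved that starting from an empty network is NP-hard, using bounds that the zero flow violates. Bläsius, Feilhauer and Westenfelder [2] showed that, without waiting, a single change of capacity makes the maximum dynamic flow problem NP-hard. In communication networks, Brandt, Foerster and Wattenhofer [3] decide in polynomial time whether one routing can be migrated to another without congestion, in a model with no transit times. With latencies, Foerster, Vanbever and Wattenhofer [6] proved lossless migration NP-hard in their model of routing updates, which differs from ours.

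The closest positive results concern flow that is parked at nodes before and after the change. With zero lower bounds and nonnegative transit times, this case is essentially the quickest transshipment problem, which Hoppe and Tardos [10] solved exactly; see also Skutella [12]. If travel between nodes takes no time, the optimum is a maximum ratio of supply to cut capacity; see Hajek and Ogier [9] and Fleischer [4]. These results rely on supplies that can wait at their terminals. In a general changeover the flow is moving around cycles of different lengths and cannot stop. It must be removed from the old cycles, and deposited on the new ones, exactly evenly in time.

### Sufficiency of static plans and the min-time max-ratio theorem

Averaging a changeover over time gives a static flow, which we call a *plan*. Our main result, in Section 2, is that every plan can be carried out with at most $10nt_{\max}$ additional periods. This delay does not depend on the bounds or on the two flows. The construction also does not increase any convex cost that vanishes on the old and new flows.

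It follows that the cuts of the static network determine exactly whether a changeover exists, and determine its shortest length up to this delay. The minimum cost of a changeover, when its length is unrestricted, is exactly that of a static problem. Section 3 shows that no polynomial algorithm can do much better on the length unless P = NP. Section 4 finds a complete set of invariants for reversible changeovers and estimates the worst changeover time of a network.

Repeating static path flows over time goes back to Ford and Fulkerson [7]. Averaging and smoothing were used to approximate quickest flows by Fleischer and Skutella [5]. Our construction adds two devices. One transfers flow exactly between cycles of unequal transit times. The other shifts the transfers gradually from the spare capacity of the old flow to that of the new one.

### An application: Changing the schedule of a fleet

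In vehicle scheduling the throughput is the fleet size, and a changeover replaces one schedule by another using the same vehicles. Section 5 shows that this is always possible, and quick, between minimum-fleet schedules. With $k$ spare vehicles, it takes at most $k+11nt_{\max}$ periods whenever it is possible.

## 2. The changeover problem

### The static network and problem formulation

We use the notation of [11]. The static network $G=(N,A,t,l,u)$ has $n$ nodes and $m$ arcs, with loops and multiple arcs allowed. Arc $a$ has an integral transit time $t_a$ of either sign and bounds $l_a\le u_a$, possibly infinite. The arcs with head $i$ form the set $H_i$, and those with tail $i$ form $T_i$. For $s\in\mathbb R^A$, let
$$\partial s(i)=\sum_{a\in T_i}s_a-\sum_{a\in H_i}s_a .$$
A *feasible static flow* is a vector $y$ with $l\le y\le u$ and $\partial y=0$. Repeating it in every period gives a stationary flow with throughput $f_y=\sum_a t_ay_a$.

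Let $y$ and $z$ be feasible static flows, and let $q\ge0$ be an integer. A *changeover of length $q$* from $y$ to $z$ is a family $x=(x_a^p)$, indexed by $a\in A$ and $p\in\mathbb Z$, such that
$$l_a\le x_a^p\le u_a\quad\text{for all }a,p,\tag{2.1}$$
$$\sum_{a\in T_i}x_a^p=\sum_{a\in H_i}x_a^{p-t_a}\quad\text{for all }i,p,\tag{2.2}$$
$$x^p=y\ \text{ for }p\le0,\qquad x^p=z\ \text{ for }p>q.\tag{2.3}$$
Any family satisfying (2.2) is called *conservative*. It is a circulation in the *dynamic network*, which has nodes $i^p$ and an arc $a^p=(i^p,j^{p+t_a})$ for each $a=(i,j)$ and $p\in\mathbb Z$. The *changeover time* $q^*$ is the least length of a changeover, or $\infty$ if there is none.

A *penalty* is a family of convex functions $h_a:\mathbb R\to[0,\infty)$ with $h_a(y_a)=h_a(z_a)=0$. It charges only for flow outside the interval between the old and new values. The *cost* of $x$ is $\sum_{a,p}h_a(x_a^p)$.

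If all transit times vanish then $q^*=0$, so we assume $t_{\max}\ge1$. Throughout, $\Lambda$ is a positive integer that bounds the sum of the $|t_a|$ along every simple path and every simple cycle, regardless of arc directions. One may always take $\Lambda=nt_{\max}$.

### Loads, plans, and cuts

The *load* of $y$ on a set $X\subseteq N$ is the flow in transit toward its nodes,
$$f_y(X)=\sum_{i\in X}\sum_{a\in H_i}t_ay_a .$$
Let $b(X)=f_y(X)-f_z(X)$ be the load that $X$ must shed. We also regard $b$ as a vector indexed by $N$. The *capacity* of $X$ is
$$c(X)=\sum_{a\text{ leaves }X}u_a-\sum_{a\text{ enters }X}l_a=\sum_{a\text{ leaves }X}(u_a-y_a)+\sum_{a\text{ enters }X}(y_a-l_a).\tag{2.4}$$
The second expression shows that $c(X)\ge0$. Define
$$\rho=\max_{X\subseteq N}\ b(X)/c(X).$$
The ratio is read as $0$ if $b(X)\le0$ or $c(X)=\infty$, and as $\infty$ if $b(X)>0=c(X)$.

For an integer $q\ge1$, a *$q$-plan* is a vector $s$ with $l\le s\le u$ and $q\,\partial s=b$. Its *cost* is $q\sum_ah_a(s_a)$. By the feasibility theorem for static flows (Gale [8]; see [1]), a $q$-plan exists if and only if
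$$b(N)=0\quad\text{and}\quad b(X)\le q\,c(X)\ \text{ for all }X\subseteq N.\tag{2.5}$$

**Lemma 1.** *If $x$ is a changeover of length $q$, then $\partial(x^1+\dots+x^q)=b$. Hence $f_y=f_z$ and $\rho\le q$. If $q\ge1$, the average of $x^1,\dots,x^q$ is a $q$-plan that costs no more than $x$.*

**Proof.** Put $Z=x^1+\dots+x^q$, take $M\ge t_{\max}$, and sum (2.2) over $-M<p\le q+M$. An arc of $T_i$ contributes $My_a+Z_a+Mz_a$ to the left side. An arc of $H_i$ contributes $(M+t_a)y_a+Z_a+(M-t_a)z_a$ to the right side. Since $\partial y=\partial z=0$, we obtain $\partial Z=b$. If $q=0$ this gives $b=0$. Otherwise the remaining claims follow from (2.5) and convexity. □

The converse of Lemma 1 fails, as two examples show.

**Example 1.** Take a directed path on $n$ nodes whose arcs have transit time $t\ge1$, and put a loop of transit time 1 at each end. All bounds are $[0,1]$. Let $y$ be one unit on the first loop and $z$ one unit on the last. Then $\rho=1$ and $q^*=(n-1)t$. Thus an error of order $nt_{\max}$ is unavoidable.

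**Example 2.** Take two nodes carrying loops of coprime positive transit times $\sigma$ and $\tau$, and an arc $a$ of transit time 0 from the first node to the second. All bounds are $[0,\infty]$. Let $y$ be $\tau$ units on the first loop and $z$ be $\sigma$ units on the second. Here $\rho=0$.

In a changeover, the numbers $x_a^p$ must sum to $\tau$ on each residue class modulo $\sigma$, and to $\sigma$ on each class modulo $\tau$. So the polynomial $\sum_px_a^p\zeta^{p-1}$ is a nonzero multiple of
$$(1+\zeta+\dots+\zeta^{\sigma-1})(1+\zeta+\dots+\zeta^{\tau-1}).$$
This product itself gives a changeover, and so $q^*=\sigma+\tau-1$. Taking $\Lambda=\tau=\sigma+1$ shows that $q^*-\rho$ can equal $2\Lambda-2$.

The product in Example 2 is the basis of the general construction.

### Preliminaries: Paths, copies, and roots

Let $P=i_0,a_1,\dots,a_k,i_k$ be a simple path or cycle. Arcs, including loops, may be traversed in either direction. Let $\chi^P_a$ be $1$ on forward arcs, $-1$ on backward arcs and $0$ elsewhere. Put $\pi_j=\sum_{r\le j}\chi^P_{a_r}t_{a_r}$, so that $t(P)=\pi_k$ is the transit time of $P$.

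The *offset* $o_a^P$ of the arc $a=a_j$ is $\pi_{j-1}$ if the arc is forward and $\pi_j$ if it is backward. The copy of $P$ that starts at $i_0^p$ uses arc $a$ in period $p+o^P_a$. Since $|o_a^P|+|t(P)-o_a^P|\le\Lambda$, we have
$$|o_a^P-\tfrac12t(P)|\le\tfrac12\Lambda.\tag{2.6}$$

For a function $\psi$ on $\mathbb Z$, let $P[\psi]$ be the dynamic flow that sends $\psi(p)$ units along the copy starting at $i_0^p$, for every $p$. Its value on $a^p$ is $\chi_a^P\psi(p-o_a^P)$. It has net outflow $\psi(p)$ at $i_0^p$ and $-\psi(p-t(P))$ at $i_k^p$, these being added if $i_0=i_k$. It conserves flow at all other nodes.

We use the flow decomposition theorem [1]. Every $s\in\mathbb R^A$ is a positive combination of at most $m+n$ vectors $\chi^P$, where each $P$ is a simple cycle or a simple path from a node with $\partial s>0$ to a node with $\partial s<0$. The combination is *conformal*: each nonzero $\chi_a^P$ has the sign of $s_a$.

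Fix a conformal decomposition into cycles
$$d=z-y=\sum_C\delta_C\chi^C.\tag{2.7}$$
Call the initial node of each cycle its *root*, and put
$$b^\circ(i)=-\sum_{C\text{ rooted at }i}\delta_C\,t(C).$$
Thus $b^\circ$ assigns the whole change of load on a cycle to its root. The next lemma shows that this reassignment costs only $\Lambda$ periods.

**Lemma 2.** *Let $s$ be a $q$-plan and let $K=q+\Lambda$. There is a vector $s^\circ$ with $l\le s^\circ\le u$ and $K\partial s^\circ=b^\circ$, such that $Kh_a(s_a^\circ)\le qh_a(s_a)$ for every penalty and every arc.*

**Proof.** Let
$$g_a=\sum_{C\ni a}\delta_C\chi_a^C\bigl(o_a^C+\tfrac12(\Lambda-t(C))\bigr).$$
By (2.6) and conformality, $g_a$ lies between $0$ and $\Lambda d_a$.

We claim that $\partial g=b^\circ-b$. Consider one cycle $C$ with unit weight. At a node $i_j$ other than its root, it contributes to $\partial g$ the amount
$$o^C_{a_{j+1}}-o^C_{a_j}=(o^C_{a_{j+1}}-\pi_j)+(\pi_j-o^C_{a_j})=\sum_{a\in H_{i_j}}\chi_a^Ct_a .$$
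At the root the same computation gives the additional term $\pi_0-\pi_k=-t(C)$. Summing over the cycles with weights $\delta_C$ proves the claim.

Now put $s^\circ=(q/K)s+(\Lambda/K)(y+g/\Lambda)$, so that $K\partial s^\circ=b^\circ$. The number $y_a+g_a/\Lambda$ lies between $y_a$ and $z_a$. It therefore obeys the bounds and has penalty zero, and the remaining claims follow by convexity. □

Put $W=3\Lambda-1$. A *pulse* is a nonnegative function on $\mathbb Z$ that has sum 1 and vanishes outside $\{0,\dots,W\}$. A *ramp* is a function $F(p)=\sum_{r\le p}\kappa(r)$, where $\kappa$ is a pulse. Both classes are convex. We write $*$ for convolution in the time variable.

The following lemma achieves conservation of flow and ignores the bounds.

**Lemma 3.** *Let $w$ satisfy $\partial w=b^\circ$ and have a conformal decomposition consisting of paths only. Then there are ramps $F_a$ and pulses $\kappa_a$ such that the dynamic flow*
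$$e_a^p=d_aF_a(p)+w_a\kappa_a(p)$$
*is conservative.*

**Proof.** Call a cycle of (2.7) negative, null or positive according to the sign of $t(C)$, and call $\delta_C|t(C)|$ its *mass*. Let $\nu^-_i$ and $\nu^+_i$ be the total masses of the negative and the positive cycles rooted at $i$. Then $b^\circ(i)=\nu_i^--\nu_i^+$. To the paths of $w$, add at each node $i$ a path with no arcs and weight $\min(\nu_i^-,\nu_i^+)$. The paths starting at $i$ now have total weight $\nu^-_i$, and those ending there have total weight $\nu^+_i$.

We can therefore form weighted triples $(C,P,C')$, where $P$ leads from the root of a negative cycle $C$ to the root of a positive cycle $C'$. Repeatedly choose a triple whose three members have weight or mass remaining, give it the least of the three amounts, and subtract that amount from each member. After $O(m+n)$ steps, all weights and masses are used up. (These triples resemble the bicycles of generalized network flow theory.)

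Consider one triple, and write $t(C)=-\sigma$, $t(C')=\tau$ and $t(P)=t$. Let $\mu_k$ be the uniform distribution on $\{0,\dots,k-1\}$, let $U_k(p)=\sum_{r\le p}\mu_k(r)$, and let $\kappa=\mu_\sigma*\mu_\tau$. Then
$$U_\tau(p)-U_\tau(p-\sigma)=\sigma\kappa(p),\qquad U_\sigma(p)-U_\sigma(p-\tau)=\tau\kappa(p).\tag{2.8}$$
Define
$$E=\sigma^{-1}C[U_\tau(\cdot-\sigma)]+P[\kappa]+\tau^{-1}C'[U_\sigma(\cdot-t)].$$
By (2.8), in period $p$ the first term has net outflow $-\kappa(p)$ at the root of $C$. The third term has net outflow $\kappa(p-t)$ at the root of $C'$. The second term cancels both, so $E$ is conservative.

On each arc, each term of $E$ is a multiple of a shifted probability distribution or of its distribution function. By (2.6), these distributions are supported in the following intervals.

| arcs of | center | radius |
|---|---|---|
| $C$ | $(\sigma+\tau-1)/2$ | $(\Lambda+\tau-1)/2$ |
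| $P$ | $(t+\sigma+\tau-1)/2$ | $(\Lambda+\sigma+\tau-1)/2$ |
| $C'$ | $(2t+\sigma+\tau-1)/2$ | $(\Lambda+\sigma-1)/2$ |

Since $\sigma,\tau,|t|\le\Lambda$, all three intervals lie within distance $W/2$ of the middle center. We shift $E$ by an integral number of periods so that all the supports lie in $\{0,\dots,W\}$.

For a null cycle $C$, the flow $C[U_1]$ is conservative by itself. By (2.6) it too can be shifted so that all its jumps occur in $\{0,\dots,W\}$.

Let $e$ be the sum of these shifted flows, using the weights of the triples and the weights $\delta_C$ of the null cycles. On an arc $a$, each cycle $C$ contributes $\delta_C\chi_a^C$ times a ramp. Each path $P$ contributes its weight times $\chi_a^P$ times a pulse. By conformality, the cycle terms add up to $d_a$ times a ramp, and the path terms add up to $w_a$ times a pulse. □

### Min-time max-ratio and the sufficiency of static plans

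**Theorem 4.** *Let $y$ and $z$ be feasible static flows with equal throughput.*

(1) (*Sufficiency of static plans*) *For every $q$-plan there is a changeover of length $q+10\Lambda-3$ that costs no more than the plan under every penalty.*

(2) (*Min-time max-ratio*) *A changeover exists if and only if $b(X)\le0$ for every $X$ with $c(X)=0$. In that case*
$$\rho\le q^*\le\rho+10\Lambda .$$

(3) (*Integrality*) *If $y$, $z$ and the finite bounds are integral, then every changeover can be replaced by an integral one of the same length. For any given penalty that is linear between consecutive integers, this can be done without increasing the cost.*

**Proof.** Take $K$ and $s^\circ$ from Lemma 2. Decompose $K(s^\circ-y)$ conformally, discard the cycles, and call the remainder $w$. Obtain $w'$ in the same way from $K(s^\circ-z)$. Then $\partial w=\partial w'=b^\circ$. Put
$$v=y+w/K,\qquad v'=z+w'/K .$$
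Now $v_a$ lies between $y_a$ and $s_a^\circ$, and $v_a'$ lies between $z_a$ and $s_a^\circ$. Hence $v$ and $v'$ obey the bounds, and
$$h_a(v_a)\le h_a(s_a^\circ),\qquad h_a(v_a')\le h_a(s_a^\circ).\tag{2.9}$$

Lemma 3 gives conservative flows $e$ and $e'$ with
$$e_a=d_aF_a+w_a\kappa_a,\qquad e_a'=d_aF_a'+w_a'\kappa_a'.$$
The paths of $e$ use capacity that is spare under $y$, and those of $e'$ use capacity that is spare under $z$. We shall average shifts of the two flows, favoring $e$ early and $e'$ late.

Write $\langle\xi\rangle=\min(1,\max(0,\xi))$. Let $L=K+2W$ and $\Phi(p)=\langle p/L\rangle$. For $1\le r\le L$, put
$$\varphi(r)=\frac1L\Bigl\langle\frac{K+W-r}K\Bigr\rangle,\qquad \varphi'(r)=\frac1L\Bigl\langle\frac{r-W}K\Bigr\rangle,$$
and let both functions vanish elsewhere. Then $\varphi+\varphi'$ is the uniform distribution on $\{1,\dots,L\}$, whose distribution function is $\Phi$. Directly from the definitions,
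$$K\varphi(r)\le1-\Phi(r+W),\qquad K\varphi'(r)\le\Phi(r-W)\qquad\text{for all }r.\tag{2.10}$$

Define
$$x=y+\varphi*e+\varphi'*e',$$
where $y$ is repeated in every period. This flow is conservative, being a finite linear combination of shifted conservative flows. Fix $a$ and $p$, and put
$$\theta=(\varphi*F_a+\varphi'*F_a')(p),\qquad\alpha=K(\varphi*\kappa_a)(p),\qquad\beta=K(\varphi'*\kappa_a')(p).$$
Then
$$x_a^p=(1-\theta-\alpha)\,y_a+\alpha\,v_a+\beta\,v_a'+(\theta-\beta)\,z_a.\tag{2.11}$$

We show that this is a convex combination. A ramp takes values in $[0,1]$, vanishes at negative arguments, and equals 1 from $W$ on. Therefore
$$\Phi(p-W)\le\theta\le\Phi(p).$$
The numbers $\alpha$ and $\beta$ are weighted averages of $K\varphi(r)$ and $K\varphi'(r)$, respectively, over $p-W\le r\le p$. So (2.10) gives
$$0\le\alpha\le1-\Phi(p)\le1-\theta,\qquad 0\le\beta\le\Phi(p-W)\le\theta.$$
Thus the coefficients in (2.11) are nonnegative and sum to 1, and $x$ obeys the bounds.

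For $p\le0$ we have $\theta=\alpha=\beta=0$. For $p>L+W$ we have $\theta=1$ and $\alpha=\beta=0$. Hence $x$ is a changeover of length $L+W=q+10\Lambda-3$.

For each arc, the sum of $\alpha+\beta$ over all periods is $K$. By (2.11), (2.9) and Lemma 2,
$$\sum_ph_a(x_a^p)\le Kh_a(s_a^\circ)\le qh_a(s_a).$$
This proves (1).

The condition in (2) says that $\rho$ is finite, and Lemma 1 gives $\rho\le q^*$. If $\rho$ is finite, then (2.5) provides a $q$-plan with $q=\lfloor\rho\rfloor+1$, and (1) gives the upper bound.

For (3), let $x$ be a changeover of length $q$. The variables with $1\le p\le q$ satisfy the conservation equations of a finite network with integral supplies. Restrict each variable to $[\lfloor x_a^p\rfloor,\lceil x_a^p\rceil]$, which lies within its bounds. The resulting polytope has integral vertices and the cost is affine on it, so some vertex costs no more than $x$. □

### On the computation of changeovers

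The length $q^*$ may be exponential in the size of the input, but the changeover just constructed has a short description. On each arc it is a sum of $O(m+n)$ convolutions of piecewise linear functions, each having a bounded number of pieces. Thus $x_a^p$ is a piecewise cubic function of $p$ with $O(m+n)$ pieces. It can be computed from the plan in polynomial time.

**Corollary 5.** *Let the data be rational and written in binary, and let $\Lambda=nt_{\max}$. One can decide in polynomial time whether a changeover exists. If one does, then fractional changeovers of the following kinds can be found:*

(1) *one of length at most $q^*+10\Lambda$, in polynomial time;*

(2) *for an explicitly given piecewise linear penalty, one of minimum cost among changeovers of all lengths, in polynomial time;*

(3) *for $0<\varepsilon\le1$, one of length at most $(1+\varepsilon)q^*$, in time polynomial in the input size, $t_{\max}$ and $1/\varepsilon$.*

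**Proof.** A finite $\rho$ is at most exponential in the input size. Binary search with static maximum flow computations therefore finds the least $q$ for which a $q$-plan exists, or shows that there is none. This decides existence. Since $q\le\max(1,q^*)$, it also gives (1).

For (2), minimize $\sum_aq\,h_a(Z_a/q)$ over real $q\ge1$ and vectors $Z$ with $ql\le Z\le qu$ and $\partial Z=b$. Each term is a maximum of linear functions of $(Z_a,q)$, so this is a linear program. By Lemma 1, its value is a lower bound on the cost of every changeover. Round the optimal $q$ up, and add $(\lceil q\rceil-q)y$ to $Z$. By convexity this gives a plan of no greater cost, and Theorem 4(1) applies.

For (3), take the least $q$ as before. If $q\ge10\Lambda/\varepsilon$, the changeover of (1) suffices. Otherwise $q^*<10\Lambda(1+1/\varepsilon)$, and each possible length can be tested by a maximum flow computation in the relevant finite part of the dynamic network. □

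The rounding in Theorem 4(3) takes time polynomial in the input size and the length of the changeover. We do not know whether integral changeovers within the bound of Theorem 4(2) always have descriptions of polynomial size. Nor do we know the best constant in that bound. By Example 2 it lies between 2 and 10.

## 3. Hardness of the exact changeover time

When all transit times are 0 or 1, Corollary 5 determines $q^*$ to within $10n$. The exponent of $n$ cannot be lowered unless P = NP. The proof encodes truth assignments by residues modulo primes, a device of Stockmeyer and Meyer [13].

**Theorem 6.** *Consider networks with transit times in $\{0,1\}$, zero lower bounds and integral data written in binary. Deciding whether $q^*\le q$ for a given $q$ is coNP-hard. For every fixed $\varepsilon\in(0,1)$, estimating $q^*$ within an additive error $n^{1-\varepsilon}$ is NP-hard.*

**Proof.** Take a formula in conjunctive normal form with $J\ge1$ clauses of three literals each. Associate the $k$th prime with the $k$th variable. An integer $p$ *represents* the assignment in which a variable is true exactly when its prime divides $p$. Let $M$ be the product of all these primes, and let $q=2M-1$. Every assignment is represented by some $p\in\{1,\dots,q\}$.

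Let $Q_j$ be the product of the primes that occur in clause $j$. It is polynomially bounded. Whether the assignment represented by $p$ falsifies clause $j$ depends only on $p$ modulo $Q_j$. Let $R_j$ be the set of falsifying residues.

For each $j$, the network has a directed cycle through nodes $(j,0),\dots,(j,Q_j-1)$. It has three more nodes $B$, $D$ and $S$. The arcs are listed in Table 1.

**Table 1.** The network for Theorem 6

| arc | transit time | upper bound | $y$ | $z$ |
|---|---|---|---|---|
| $(j,k)\to(j,k+1\bmod Q_j)$ | 1 | $\infty$ | $2Mq/Q_j$ | 0 |
| loop at $D$ | 1 | $\infty$ | 0 | $q(Jq+1)$ |
| loop at $S$ | 1 | $\infty$ | 0 | $(J-1)q$ |
| $(j,0)\to D$ | 0 | $q$ | 0 | 0 |
| $(j,0)\to S$ | 0 | $\infty$ | 0 | 0 |
| $(j,k)\to B$ for $k\in R_j$ | 0 | $\infty$ | 0 | 0 |
| $B\to D$ | 0 | 1 | 0 | 0 |

Both throughputs equal $Jq(q+1)$. We claim that $q^*\le q$ if and only if the formula is unsatisfiable.

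In the dynamic network, cycle $j$ unrolls into $Q_j$ disjoint infinite paths, which we call *strands*. Strand $r$ consists of the nodes $(j,k)^p$ with $p-k\equiv r \pmod{Q_j}$. Each strand initially carries $2Mq/Q_j$ units, receives nothing from outside, and must be emptied. During periods $1,\dots,q$, a strand $r\ne0$ visits node $(j,0)$ exactly $2M/Q_j$ times. Strand 0 makes one visit fewer.

Suppose that there is a changeover of length $q$. By Lemma 1, node $D$ receives $q(Jq+1)$ units from other nodes. This requires all arcs from other nodes into $D$ to be saturated in each of the periods $1,\dots,q$. Every strand $r\ne0$ then sends all of its flow directly to $D$. So in each such period $p$, the unit passing through $B$ comes from strands numbered 0. Hence $p\bmod Q_j\in R_j$ for some $j$, and every assignment falsifies a clause.

Conversely, suppose that the formula is unsatisfiable. In each period $p\in\{1,\dots,q\}$, saturate all the arcs $(j,0)\to D$. Also choose a clause $j$ falsified by $p$, and send one unit from $(j,p\bmod Q_j)$ through $B$ to $D$. This empties every strand $r\ne0$. Strand 0 of cycle $j$ has $q$ units that do not go directly to $D$, and at most $q$ of them go to $B$. Send the rest to $S$ in period $Q_j$. With the loops accumulating what arrives, we obtain a changeover of length $q$. This proves the claim and the first assertion.

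Now multiply all transit times by a positive integer $k$. The dynamic network splits into $k$ copies of the original one, according to the period modulo $k$. A changeover of length $q'$ then exists exactly when $\lfloor q'/k\rfloor\ge q^*$. So the changeover time becomes $kq^*$.

Next subdivide each arc $a$ of transit time $k$ into $k$ arcs of transit time 1. This does not alter the changeover time. Indeed, all other arcs entering the head of $a$ have transit time 0. In a changeover of length $q'$, conservation at that node therefore forces $x_a^{p-k}=z_a$ for all $p>q'$. The flows $x_a^p,\dots,x_a^{p-k+1}$ on the new arcs thus satisfy (2.3). In the other direction, the flow on the first new arc serves as the flow on $a$.

If the network of Table 1 has $n_0$ nodes, the final network has $n\le kn_0$ nodes. Its changeover time is at most $kq$ if the formula is unsatisfiable, and at least $kq+k$ otherwise. Taking $k=\lfloor(2n_0)^{1/\varepsilon}\rfloor+1$ gives $n^{1-\varepsilon}<k/2$, so the estimate distinguishes the two cases. □

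## 4. Invariants and worst-case changeover times

The *residual graph* of $y$ contains each arc $a$ with $y_a<u_a$, and the reverse of each arc with $y_a>l_a$. By (2.4), $c(X)=0$ exactly when no residual arc leaves $X$. The strong components of the residual graph are therefore the same for all feasible static flows. We call them the *blocks* of $G$.

**Corollary 7.** *Two feasible static flows admit changeovers in both directions if and only if they have the same load on every block. In particular, if $G$ has one block, equal throughput suffices.*

**Proof.** By Lemma 1 and Theorem 4, both changeovers exist if and only if $b(X)=0$ whenever $c(X)=0$. Every set of capacity zero is a union of blocks, and every block is the difference of two nested sets of capacity zero. □

For the remaining results we need one observation.

**Lemma 8.** *In a conformal decomposition of the difference of two feasible static flows, the cycles meeting both $X$ and $N\setminus X$ have total weight at most $c(X)$. Their total contribution to the load of either set is at most $\Lambda c(X)$ in absolute value.*

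**Proof.** Write the difference as $z-y$. Each such cycle leaves $X$, either forward along an outgoing arc or backward along an incoming arc. By conformality, the total weight doing so along arc $a$ is at most $u_a-y_a$ in the first case and $y_a-l_a$ in the second. Now use (2.4). The second statement follows from the definition of $\Lambda$. □

Let $r(X)$ be the difference between the largest and the smallest load of a feasible static flow on $X$. With $r$ in the role of volume, the worst changeover time of a network is given, up to $O(\Lambda)$, by an isoperimetric ratio.

**Theorem 9.** *Suppose that $G$ has finite bounds, a feasible static flow, at least two nodes, and one block. Let $q_{\max}$ be the supremum of $q^*$ over all pairs of feasible static flows with equal throughput, and let*
$$\eta=\max_{\emptyset\ne X\subsetneq N}\frac{\min(r(X),r(N\setminus X))}{c(X)}.$$
*Then $\eta-2\Lambda\le q_{\max}\le\eta+10\Lambda$.*

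**Proof.** For flows of equal throughput, $b(X)=-b(N\setminus X)$. Hence $\rho\le\eta$, and Theorem 4 gives the upper bound.

For the lower bound we may assume $\eta>2\Lambda$. Let $X$ attain $\eta$, and fix a feasible static flow $y^0$. Take feasible flows of largest and of smallest load on $X$. Decompose their differences from $y^0$ conformally, and keep only the cycles inside $X$. This gives circulations $d^1$ and $d^2$, respectively, such that $y^0+d^1$ and $y^0+d^2$ are feasible. By Lemma 8,
$$\Delta=f_{d^1}-f_{d^2}\ge r(X)-2\Lambda c(X)>0.$$
In the same way we obtain $d^3$ and $d^4$ inside $N\setminus X$ with
$$\Delta'=f_{d^3}-f_{d^4}\ge r(N\setminus X)-2\Lambda c(X)>0.$$

Choose $\lambda,\lambda'\in(0,1]$ with $\lambda\Delta=\lambda'\Delta'=\min(\Delta,\Delta')$, and put
$$y=y^0+d^1+d^4,\qquad z=y+\lambda(d^2-d^1)+\lambda'(d^3-d^4).$$
Both flows are feasible, since the changes inside $X$ and inside $N\setminus X$ affect disjoint sets of arcs. They have equal throughput, and $b(X)=\min(\Delta,\Delta')$. Lemma 1 now gives $q^*\ge\eta-2\Lambda$. □

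## 5. Changing a periodic transportation schedule

In the vehicle scheduling model discussed in [11], arcs represent trips or periods on the ground. Lower bounds represent required trips, and the throughput is the number of vehicles. A changeover replaces one stationary schedule by another while every required trip is still made. A penalty can charge for running a trip more often than both schedules do, or less often than both do.

The bounds are those in force during the change, and both schedules must obey them. For example, a fleet parked at depots is a stationary flow on loops. If required trips are suspended during start-up, Theorem 4 tells whether that fleet can phase into a given schedule, and how long this takes to within $10\Lambda$. It does not cover arbitrary nonstationary initial states.

Long changeovers turn out to be caused by spare vehicles.

**Theorem 10.** *Suppose that the finite bounds are integral. Let $y$ and $z$ be integral feasible static flows whose throughputs both exceed the minimum throughput of a feasible static flow by $k<\infty$.*

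(1) *If $k=0$, there is an integral changeover of length $\Lambda$ in which every arc flow moves monotonically from its old value to its new one.*

(2) *For any $k$, if a changeover exists, there is an integral one of length at most $k+11\Lambda$.*

**Proof.** Adding only the negative cycles of (2.7) to $y$ gives a feasible static flow. These cycles therefore have total mass at most $k$.

If $k=0$ there are no negative cycles. Since $f_y=f_z$, there are no positive cycles either. Choose the decomposition with integral weights. By (2.6), each conservative flow $C[U_1]$ can be shifted so that its jumps occur in periods $1,\dots,\Lambda+1$. Adding these flows to $y$, with weights $\delta_C$, proves (1).

In general, the cycles inside a set $X$ contribute at most $k$ to $b(X)$, and the cycles outside it contribute nothing. By Lemma 8, $b(X)\le k+\Lambda c(X)$. A positive capacity is at least 1, so a finite $\rho$ is at most $k+\Lambda$. Parts (2) and (3) of Theorem 4 complete the proof. □

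Negating all flows and bounds gives the same statements for flows whose throughput is $k$ below the maximum.

## References

[1] R.K. Ahuja, T.L. Magnanti and J.B. Orlin, *Network flows: theory, algorithms, and applications* (Prentice Hall, Englewood Cliffs, NJ, 1993).

[2] T. Bläsius, A. Feilhauer and J. Westenfelder, "Dynamic flows with time-dependent capacities", arXiv:2302.07657 (2023).

[3] S. Brandt, K.-T. Foerster and R. Wattenhofer, "On consistent migration of flows in SDNs", in: *Proceedings of IEEE INFOCOM* (2016).

[4] L. Fleischer, "Faster algorithms for the quickest transshipment problem", *SIAM Journal on Optimization* 12 (2001) 18–35.

[5] L. Fleischer and M. Skutella, "Quickest flows over time", *SIAM Journal on Computing* 36 (2007) 1600–1630.

[6] K.-T. Foerster, L. Vanbever and R. Wattenhofer, "Latency and consistent flow migration: relax for lossless updates", in: *Proceedings of the IFIP Networking Conference* (2019).

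[7] L.R. Ford and D.R. Fulkerson, "Constructing maximal dynamic flows from static flows", *Operations Research* 6 (1958) 419–433.

[8] D. Gale, "A theorem on flows in networks", *Pacific Journal of Mathematics* 7 (1957) 1073–1082.

[9] B. Hajek and R.G. Ogier, "Optimal dynamic routing in communication networks with continuous traffic", *Networks* 14 (1984) 457–487.

[10] B. Hoppe and É. Tardos, "The quickest transshipment problem", *Mathematics of Operations Research* 25 (2000) 36–62.

[11] J.B. Orlin, "Maximum-throughput dynamic network flows", *Mathematical Programming* 27 (1983) 214–231.

[12] M. Skutella, "An introduction to transshipments over time", arXiv:2312.04991 (2023).

[13] L.J. Stockmeyer and A.R. Meyer, "Word problems requiring exponential time", in: *Proceedings of the Fifth ACM Symposium on Theory of Computing* (1973) pp. 1–9.
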